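\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{Numerical stability of generalized R\'enyi entropies\\ without a H\"older bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The R\'enyi entropy and its anisotropic generalizations are discontinuous with respect to $L^1$ errors in the probability density. A priori bounds on anisotropic Lebesgue norms can restore continuity, and the usual estimates then give an error which is a power of the input error. We ask whether stability always has this form. Finitely many norms with finite exponents are bounded, each with its own order of integration, and the exact density satisfies the bounds strictly. On $\mathbb R^N$ with $N\le3$ the answer is yes. For every $N\ge4$ it is no. We give nine explicit norms that stabilize the R\'enyi entropy of order two, with a worst-case error that lies, up to constant factors, between two fixed powers of the Ruzsa--Szemer\'edi density of extremal graph theory. This error tends to zero, but more slowly than every power of the input error. A related family of conditions stabilizes the Shannon entropy, for all values of its parameters, if and only if that density decays faster than every power of the logarithm.
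\end{abstract}

\section{Introduction}

The R\'enyi entropy (RE) of a probability density function (PDF) is a multiple of the logarithm of its $L^p$ norm. When the phase space is a product of $N$ factors, each factor can be given its own exponent. The resulting anisotropic norms \cite{BP} define the generalized R\'enyi entropies (GRE) of Sonnino and Steinbrecher \cite{SS14,SS16}. They depend on the order of the integrations, and it is pointed out in Ref.~\cite{SS16} that permuting the variables gives further information about the PDF.

Computing an entropy from a PDF known up to an $L^1$ error $\varepsilon$ is an \textit{ill-posed problem}. Steinbrecher and Sonnino \cite{SS16} treat it by imposing \textit{stabilizing conditions}, that is, upper bounds on finitely many norms. They obtain continuity of the RE, of the GRE with a fixed order of integration, and of the Boltzmann--Shannon entropy (BSE). Their estimates for RE and GRE come from logarithmic convexity and have the H\"older form $C\varepsilon^\theta$. The classical inequalities that combine several orders of integration bound a norm by a geometric mean of other norms (see \cite{Grey} and its references), so they too lead to powers of $\varepsilon$.

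Since the work of John \cite{John}, H\"older stability has been distinguished from weaker kinds of continuity, which may be useless in computation. This suggests the following question, which does not seem to have been considered. \emph{If finitely many anisotropic norms, taken in arbitrary orders, stabilize a GRE, must the stability be of H\"older type?} A positive answer is plausible. All these norms are multiplicative on products of independent systems, and for this reason a power estimate between them which holds up to a constant factor holds without that factor.

We show that the answer depends on the number of variables. We work on $\mathbb R^N$, with finite exponents, at an exact PDF that satisfies the conditions strictly. For $N\le3$, stability always implies H\"older stability (Theorem~\ref{th:three}). For $N\ge4$ there are nine norms under which the worst-case error $\mathcal E(\varepsilon)$ of the ordinary RE of order two satisfies
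\begin{equation}
c\,r(1/\varepsilon)^{2/3}\le\mathcal E(\varepsilon)\le C\,r(1/\varepsilon)^{1/114}\label{intro}
\end{equation}
for small $\varepsilon$ (Theorem~\ref{th:four} with $\tau=1/6$). Here $r(t)$ is the supremum of the densities of tripartite graphs, with equal parts of size at least $t$, in which every edge lies in exactly one triangle. The stability of this entropy is therefore a form of the theorem of Ruzsa and Szemer\'edi \cite{RS} that $r(t)\to0$, while Behrend's progression-free sets \cite{Behrend} exclude every H\"older bound.

The closest earlier results concern inequalities for the Shannon entropy. Abo Khamis, Nakos, Olteanu and Suciu \cite{ANOS} use them to bound the size of a database join by $\ell^p$ norms of degree sequences. Our argument for $N\le3$ uses the same duality between norms and entropies, together with the known description of the entropies of three variables \cite{ZY,HRSV}. In four variables there are conditional inequalities that follow from no linear inequality \cite{ZY,KR}. Recently Csirmaz \cite{Csirmaz}, in his account of Takahashi's theorem that the closed entropy region is not semialgebraic, turned Ruzsa--Szemer\'edi graphs into distributions of four variables that violate the Ingleton inequality. Our lower bound uses a different distribution of this kind. The main new step is the converse: from \emph{any} function that has a small $L^1$ norm and a large $L^2$ norm relative to the nine norms, we extract a dense Ruzsa--Szemer\'edi graph. This proves stability where no power estimate exists, and it makes Eq.~(\ref{intro}) two-sided.

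Section~\ref{sec:def} formulates the problem and reduces it to an inequality between norms. Section~\ref{sec:three} treats at most three variables, and Section~\ref{sec:four} treats four or more. The BSE is studied in Section~\ref{sec:bse}. The extraction of the graph and an auxiliary construction are given in the Appendix.

\section{Stabilizing conditions with permuted variables}\label{sec:def}

\subsection{Definitions and notations}

The phase space is $\mathbb R^N$ with Lebesgue measure, and all functions are Borel. Let $\mathbf p\in(0,\infty)^N$ and let $\sigma$ be a permutation of $\{1,\dots,N\}$. To compute $\|f\|_{\mathbf p,\sigma}$, take first the $L^{p_N}$ norm in $x_{\sigma(N)}$, then the $L^{p_{N-1}}$ norm in $x_{\sigma(N-1)}$, and so on, ending with the $L^{p_1}$ norm in $x_{\sigma(1)}$. We say ``norm'' even if some exponents are less than one. For $p_N\ne1$ the GRE of Ref.~\cite{SS16} is
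\begin{equation}
S_{\mathbf p,\sigma}[\rho]=\frac{p_1}{1-p_N}\log\|\rho\|_{\mathbf p,\sigma}.\label{gre}
\end{equation}
Equal exponents give the RE. In particular $S_{R,2}[\rho]=-\log\int\rho^2$.

These norms are homogeneous and monotone in $|f|$, and they obey the monotone and dominated convergence theorems. Put $\kappa_-=\min(1,p_1,\dots,p_N)$ and $\kappa_+=\max(1,p_1,\dots,p_N)$. Then
\begin{align}
\|f+g\|^{\kappa_-}&\le\|f\|^{\kappa_-}+\|g\|^{\kappa_-},\label{sub}\\
\|f+g\|^{\kappa_+}&\ge\|f\|^{\kappa_+}+\|g\|^{\kappa_+}\qquad(f,g\ge0).\label{super}
\end{align}
Both follow from $\|f\|_{\mathbf p,\sigma}^\kappa=\|\,|f|^\kappa\|_{\mathbf p/\kappa,\sigma}$, by Minkowski's inequality and by its reverse form for exponents at most one.

\begin{definition}
Let $\|\cdot\|_{(1)},\dots,\|\cdot\|_{(\ell)}$ be norms of the above type, and put $M(f)=\max_{1\le i\le\ell}\|f\|_{(i)}$. Let $S$ be a GRE, with norm $\|\cdot\|_{(0)}$, and let $B>0$. A PDF $\rho_0$ is \emph{admissible} if $M(\rho_0)<B$ and $\|\rho_0\|_{(0)}<\infty$. The worst-case error at $\rho_0$ is
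\[
\mathcal E(\varepsilon)=\sup\bigl\{|S[\rho]-S[\rho_0]|:\ \rho\text{ a PDF},\ M(\rho)\le B,\ \|\rho-\rho_0\|_1\le\varepsilon\bigr\}.
\]
We call $S$ \emph{stable} at $\rho_0$ if $\mathcal E(\varepsilon)\to0$ as $\varepsilon\to0$, and \emph{H\"older stable} if $\mathcal E(\varepsilon)=O(\varepsilon^\theta)$ for some $\theta>0$.
\end{definition}

\subsection{Reduction to an inequality between norms}

The error is governed by a function that depends neither on $\rho_0$ nor on $B$:
\begin{equation}
\omega(\varepsilon)=\sup\{\|f\|_{(0)}:\ M(f)\le1,\ \|f\|_1\le\varepsilon\}.\label{omega}
\end{equation}

\begin{lemma}\label{lem:transfer}
Let $\rho_0$ be admissible, and let $\kappa_\pm$ refer to $\|\cdot\|_{(0)}$. There are $c,C>0$ such that, for small $\varepsilon$,
\[
\mathcal E(\varepsilon)\ge c\min(1,\omega(\varepsilon))^{\kappa_+}-C\varepsilon.
\]
If $\omega(\varepsilon)\to0$, then also $\mathcal E(\varepsilon)\le C\omega(\varepsilon)^{\kappa_-}$ for small $\varepsilon$.
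\end{lemma}

\begin{proof}
By Eq.~(\ref{sub}) there is $\gamma\in(0,1/2]$ such that $M(\rho_0+\gamma f)\le B$ whenever $M(f)\le1$. Take $f\ge0$ as in Eq.~(\ref{omega}) and put
\[
\rho=(1-\gamma\|f\|_1)\rho_0+\gamma f.
\]
This is a PDF with $M(\rho)\le B$ and $\|\rho-\rho_0\|_1\le\varepsilon$. By Eq.~(\ref{super}),
\[
\|\rho\|_{(0)}^{\kappa_+}\ge(1-\varepsilon)^{\kappa_+}\bigl(\|\rho_0\|_{(0)}^{\kappa_+}+\gamma^{\kappa_+}\|f\|_{(0)}^{\kappa_+}\bigr).
\]
Taking logarithms gives the lower bound.

Conversely, $M(\rho)\le B$ implies $M(\rho-\rho_0)\le C_1$ for a constant $C_1\ge1$. If $\|\rho-\rho_0\|_1\le\varepsilon$, then $\|\rho-\rho_0\|_{(0)}\le C_1\omega(\varepsilon)$. By Eq.~(\ref{sub}), $\|\rho\|_{(0)}^{\kappa_-}$ differs from $\|\rho_0\|_{(0)}^{\kappa_-}>0$ by at most $(C_1\omega(\varepsilon))^{\kappa_-}$. This gives the upper bound.
\end{proof}

\section{Stability of GRE in at most three variables}\label{sec:three}

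A \textit{step function} is a non-negative function that is constant on the cells of a finite rectangular grid and zero outside it. For a step PDF $g$ and $A\subset\{1,\dots,N\}$, let $h_g(A)$ be the BSE of the marginal of $g$ in the variables of $A$. The set function $h_g$ belongs to the polyhedral cone
\[
\mathcal C=\{h:\ h(\emptyset)=0,\ \ h(A)+h(A')\ge h(A\cup A')+h(A\cap A')\text{ for all }A,A'\}.
\]
To each norm we attach the linear form
\[
L_{\mathbf p,\sigma}(h)=\sum_{k=1}^N\frac{h(A_k)-h(A_{k-1})}{p_k},\qquad A_k=\{\sigma(1),\dots,\sigma(k)\}.
\]
For a step function $f\ne0$ we have the variational formula
\begin{equation}
\log\|f\|_{\mathbf p,\sigma}=\max_g\Bigl\{L_{\mathbf p,\sigma}(h_g)+\int g\log f\Bigr\},\label{gibbs}
\end{equation}
where $g$ runs over the step PDFs on the same grid that vanish where $f$ does. For $N=1$ this is Gibbs' inequality, with equality when $g$ is proportional to $f^{p_1}$. For general $N$, maximize first over the conditional density of the innermost variable. This replaces $f$ by its $L^{p_N}$ norm in that variable, and induction applies.

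The restriction on $N$ enters only through the next lemma, which is proved in Appendix~\ref{app:sets}.

\begin{lemma}\label{lem:sets}
Let $N\le3$ and $h\in\mathcal C$. There are sets $V_t\subset\mathbb R^N$ such that, for each $\mathbf p$ and $\sigma$,
\[
\log\|\mathbf 1_{V_t}\|_{\mathbf p,\sigma}=tL_{\mathbf p,\sigma}(h)+O(1),\qquad t\to\infty.
\]
\end{lemma}

\begin{theorem}\label{th:three}
Let $N\le3$. For every GRE and every finite system of stabilizing norms, one of the following holds.
\begin{enumerate}
\item[(a)] There is $\theta>0$ with $\omega(\varepsilon)\le\varepsilon^\theta$ for all $\varepsilon>0$, and the GRE is H\"older stable at every admissible PDF.
\item[(b)] We have $\inf_{\varepsilon>0}\omega(\varepsilon)>0$, and the GRE is stable at no admissible PDF.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $L_i$ be the form of $\|\cdot\|_{(i)}$ and $L_*$ that of the $L^1$ norm. Suppose that some $h\in\mathcal C$ satisfies
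\[
L_i(h)\le L_0(h)\quad(1\le i\le\ell),\qquad L_*(h)<L_0(h).
\]
By Lemma~\ref{lem:sets}, the functions $f_t=e^{-tL_0(h)}\mathbf 1_{V_t}$ satisfy $M(f_t)\le C$, $\|f_t\|_{(0)}\ge1/C$ and $\|f_t\|_1\to0$. Hence $\omega\ge C^{-2}$.

If there is no such $h$, Farkas' lemma gives $\beta_i\ge0$ such that
\[
L_*-L_0+\sum_i\beta_i(L_i-L_0)\ge0\quad\text{on }\mathcal C.
\]
Put $\theta=1/(1+\sum_i\beta_i)$. For a step function $f$, choose the $g$ that is optimal in Eq.~(\ref{gibbs}) for $\|f\|_{(0)}$, and use it as a trial density for the other norms. We obtain
\[
\|f\|_{(0)}\le\|f\|_1^\theta\prod_i\|f\|_{(i)}^{\theta\beta_i}.
\]
This extends to bounded functions of bounded support by dominated convergence, and then by monotone convergence to all $f$ occurring in Eq.~(\ref{omega}). Thus $\omega(\varepsilon)\le\varepsilon^\theta$. In both cases the statement about the GRE follows from Lemma~\ref{lem:transfer}.
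\end{proof}

\section{Stability of the R\'enyi entropy in four or more variables}\label{sec:four}

\subsection{The Ruzsa--Szemer\'edi density}

An \textit{$(n,\alpha)$-graph} is a tripartite graph with three parts of size $n$ and $\alpha n^2>0$ triangles, in which every edge lies in exactly one triangle. Necessarily $\alpha\le1$. For $t\ge1$ define
\[
r(t)=\sup\{\alpha:\ \text{there is an $(n,\alpha)$-graph with }n\ge t\}.
\]
Vertex-disjoint triangles form an $(n,1/n)$-graph. The product of an $(n,\alpha)$-graph with itself, taken part by part and with adjacency in both coordinates, is an $(n^2,\alpha^2)$-graph. Hence
\begin{equation}
r(t)\ge\frac1{2t},\qquad r(t^2)\ge r(t)^2.\label{rel}
\end{equation}
Ruzsa and Szemer\'edi \cite{RS} proved that $r(t)\to0$. For large $t$ it is known that
\begin{equation}
\exp\bigl(-C\sqrt{\log t}\bigr)\le r(t)\le\exp(-c\log^*t),\label{rknown}
\end{equation}
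where $\log^*$ is the iterated logarithm. The lower bound comes from \cite{Behrend,RS}, and the upper bound from Fox's form of the removal lemma \cite{Fox}.

\subsection{The stabilizing conditions}

We denote the variables by $x,y,w,z$. If $N>4$, then $z$ stands for $N-3$ coordinates, which are integrated consecutively with a common exponent. Marginal and conditional densities of a PDF are written $\rho(z)$, $\rho(x|yz)$, and so on. The letter $\rho$ alone denotes the joint density. A quotient with zero denominator is set equal to zero.

Fix $0<\tau<1/4$. Let $j$ be one of the four variables and $A$ a set of other variables. To the monomial $R=\rho^{\,b}\rho(j|A)^a$ we attach a norm. Its order, from the outside inwards, is $A$, then $j$, then the remaining variables. The variable $j$ has exponent $\tilde p$ and all the others have exponent $p$, where
\[
\frac1p=\frac12-\tau b,\qquad\frac1{\tilde p}=\frac12-\tau(a+b).
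\]
We use the following nine monomials, and denote by $M_\tau(f)$ the maximum of the nine norms $\|f\|_{(i)}$.
\[
\begin{array}{c|l|c|l}
i&R_i&\text{order}&\mathbf p\text{ for }\tau=1/6\\\hline
1&1/(\rho\,\rho(x|z))&z,x,y,w&(3/2,\,6/5,\,3/2,\,3/2)\\
2&1/(\rho\,\rho(w|z))&z,w,x,y&(3/2,\,6/5,\,3/2,\,3/2)\\
3&1/(\rho\,\rho(w|x))&x,w,y,z&(3/2,\,6/5,\,3/2,\,3/2)\\
4&\rho\,\rho(x|yz)&y,z,x,w&(3,3,6,3)\\
5&\rho\,\rho(w|xz)&x,z,w,y&(3,3,6,3)\\
6&\rho\,\rho(w|yz)&y,z,w,x&(3,3,6,3)\\
7&\rho\,\rho(y|x)&x,y,w,z&(3,6,3,3)\\
8&1/\rho(y|w)&w,y,x,z&(2,\,3/2,\,2,\,2)\\
9&\rho(w|xyz)&x,y,z,w&(2,2,2,3)
\end{array}
\]
For every $\tau\in(0,1/4)$ all exponents lie in $(1,\infty)$. By Eq.~(\ref{gre}), the condition $M_\tau(\rho)\le B$ consists of lower bounds on nine GREs.

\begin{theorem}\label{th:four}
Let $N\ge4$, $0<\tau<1/4$, $M=M_\tau$ and $S=S_{R,2}$. For $0<\varepsilon\le1$,
\begin{equation}
3^{-\tau}r(1/\varepsilon)^{2\tau}\le\omega(\varepsilon)\le24\,r(1/\varepsilon)^{\tau/19}.\label{main}
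\end{equation}
For every PDF $\rho_0$ with $M_\tau(\rho_0)<B$ there are $c,C>0$ such that, for small $\varepsilon$,
\begin{equation}
c\,r(1/\varepsilon)^{4\tau}\le\mathcal E(\varepsilon)\le C\,r(1/\varepsilon)^{\tau/19}.\label{mainE}
\end{equation}
In particular, $S_{R,2}$ is stable at every such $\rho_0$ and H\"older stable at none of them.
\end{theorem}

Both bounds in Eq.~(\ref{main}) use the following relation between the norms and the monomials. We write $\mathbb P$ and $\mathbb E$ for probability and expectation under $\rho$.

\begin{lemma}\label{lem:moment}
For every PDF $\rho$ and $1\le i\le9$ we have $\mathbb ER_i^\tau\le\|\sqrt\rho\|_{(i)}$. If $\rho$ is constant on the set $\{\rho>0\}$, and $R_i\le K$ on this set, then $\|\sqrt\rho\|_{(i)}\le K^\tau$.
\end{lemma}

\begin{proof}
Let $A'$ be the set of variables outside $A\cup\{j\}$. The function
\[
g=\rho(A)^{1-1/p}\rho(j|A)^{1-1/\tilde p}\rho(A'|Aj)^{1-1/p}
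\]
has norm one for the conjugate exponents, taken in the same order. Moreover $\sqrt\rho\,g=\rho R_i^\tau$. H\"older's inequality, applied in each variable, gives the first statement.

If $\rho=n$ on $\{\rho>0\}$, then $\sqrt\rho=n^{\tau b}\rho^{1/p}$. Since $\tilde p/p=1+\tilde p\tau a$, taking the norms in $A'$ and in $j$ leaves
\[
n^{\tau b}\rho(A)^{1/p}\Bigl[\int\rho(j|A)^{1+\tilde p\tau a}\,dj\Bigr]^{1/\tilde p}\le K^\tau\rho(A)^{1/p}.
\]
The $L^p$ norm of the right-hand side is $K^\tau$.
\end{proof}

\subsection{Counterexample to H\"older stability}

\begin{proposition}\label{prop:example}
For every $(n,\alpha)$-graph $G$ there is a step PDF $\rho_G$ that takes only the values $0$ and $n$ and satisfies $M_\tau(\sqrt{\rho_G})\le(3/\alpha)^\tau$.
\end{proposition}

\begin{proof}
As long as some vertex lies in fewer than $\alpha n/3$ triangles, delete it together with these triangles. Fewer than $\alpha n^2$ triangles are deleted in all. We are left with parts $X,Y,W$ and a non-empty set $\mathcal T$ of triangles, and each remaining vertex lies in at least $\alpha n/3$ of them.

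For $u\in X\cup Y$, take the set of neighbours of $u$ in $W$. Enlarge it to a set $F_u$ of exactly $k=n+1$ elements, by adding new points that are used for no other vertex. The sets $F_u$ are distinct. Since every edge lies in only one triangle,
\begin{equation}
F_u\cap F_v=\{s\}\qquad\text{for }(u,v,s)\in\mathcal T.\label{single}
\end{equation}
Let $U$ be a finite set containing all the $F_u$, whose size $m$ is so large that
\[
D:=\binom{m-1}{k-1}\le2\binom{m-k}{k-1}.
\]
Choose, independently and uniformly, a permutation $z$ of $U$ and a triangle $(u,v,s)\in\mathcal T$. Put
\[
x=z(F_u),\qquad y=z(F_v),\qquad w=z(s),
\]
and let $\pi$ be the law of $(x,y,w,z)$. When $z$ is known, $x$, $y$ and $w$ determine $u$, $v$ and $s$, respectively. Hence $\pi$ is uniform on its support, and there
\begin{gather*}
\pi(x|z),\ \pi(w|z)\ge\frac1{3n},\qquad\pi(w|xyz)=1,\\
\pi(x|yz),\ \pi(w|xz),\ \pi(w|yz)\le\frac3{\alpha n}.
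\end{gather*}
On the other hand, by Eq.~(\ref{single}) and symmetry, $(x,y,w)$ is uniform on all triples in which $x,y$ are $k$-subsets of $U$ with $x\cap y=\{w\}$. Therefore
\[
\pi(w|x)=\frac1k,\qquad\pi(y|w)=\frac1D,\qquad\pi(y|x)=\frac1{k\binom{m-k}{k-1}}\le\frac2{nD}.
\]

Now represent the values of each variable by disjoint intervals (boxes for $z$, if $N>4$), and spread each atom of $\pi$ uniformly over its cell. Use length $1$ for $x$ and $w$, and length $1/D$ for $y$. For $z$ use the common size that makes the joint density equal to $n$ on its support. The conditional densities of $x$ and $w$ equal the conditional probabilities, and those of $y$ are $D$ times larger. On the support we obtain
\[
R_1,R_2\le3,\qquad R_3,R_7\le2,\qquad R_4,R_5,R_6\le3/\alpha,\qquad R_8=R_9=1.
\]
Lemma~\ref{lem:moment} completes the proof.
\end{proof}

\subsection{Boundedness and stability}

The converse statement is proved in Appendix~\ref{app:upper}.

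\begin{proposition}\label{prop:upper}
If $M_\tau(f)\le1$, then $\|f\|_2\le1$. If in addition $\|f\|_1\le\varepsilon\le1$, then $\|f\|_2\le24\,r(1/\varepsilon)^{\tau/19}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:four}]
The upper bound in Eq.~(\ref{main}) is Proposition~\ref{prop:upper}. For an $(n,\alpha)$-graph $G$ with $n\ge\varepsilon^{-2}$, the function $f=(\alpha/3)^\tau\sqrt{\rho_G}$ satisfies
\[
M_\tau(f)\le1,\qquad\|f\|_1\le n^{-1/2}\le\varepsilon,\qquad\|f\|_2=(\alpha/3)^\tau.
\]
Thus $\omega(\varepsilon)\ge(r(\varepsilon^{-2})/3)^\tau$, and Eq.~(\ref{rel}) gives the lower bound.

The PDF $\rho_0$ is admissible because $\|\rho_0\|_2\le M_\tau(\rho_0)$. Apply Lemma~\ref{lem:transfer} with $\kappa_-=1$ and $\kappa_+=2$. The term $C\varepsilon$ is negligible, since $r(1/\varepsilon)\ge\varepsilon/2$ and $4\tau<1$. This proves Eq.~(\ref{mainE}). The last assertion follows from Eq.~(\ref{rknown}).
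\end{proof}

\section{Stability of the BSE}\label{sec:bse}

In Ref.~\cite{SS16} the BSE, $S_{cl}[\rho]=-\int\rho\log\rho$, is stabilized by bounds on $\int\rho^q$ for one order $q<1$ and one order $q>1$. We replace the second bound by the nine conditions, applied to $\sqrt\rho$:
\[
\mathcal L_{\tau,B}=\Bigl\{\rho\text{ a PDF}:\ M_\tau(\sqrt\rho)\le B,\ \int\sqrt\rho\le B\Bigr\}.
\]
These are again bounds on anisotropic norms of $\rho$, since $\|\sqrt\rho\|_{\mathbf p,\sigma}^2=\|\rho\|_{\mathbf p/2,\sigma}$.

\begin{theorem}\label{th:bse}
Let $N\ge4$. For all $0<\tau<1/4$, $B\ge2$ and $q>1$, the integral $\int\rho^q$ is unbounded on $\mathcal L_{\tau,B}$. Moreover, the following are equivalent.
\begin{enumerate}
\item[(i)] For all $0<\tau<1/4$ and $B\ge2$, the BSE is finite and $L^1$-continuous on $\mathcal L_{\tau,B}$.
\item[(ii)] For every $\lambda>0$, $r(t)=O((\log t)^{-\lambda})$ as $t\to\infty$.
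\end{enumerate}
\end{theorem}

\begin{proof}
Let $\rho_0$ be the indicator of the unit cube, whose norms all equal one. For an $(n,\alpha)$-graph $G$, translate $\rho_G$ away from the cube and put
\[
\rho=(1-\beta)\rho_0+\beta\rho_G,\qquad\beta=(\alpha/3)^{2\tau}.
\]
Since $\sqrt\rho\le\sqrt{\rho_0}+\sqrt{\beta\rho_G}$, Proposition~\ref{prop:example} gives $\rho\in\mathcal L_{\tau,2}$. We have $\int\rho^q\ge\beta^qn^{q-1}$, which is unbounded by the lower bound in Eq.~(\ref{rknown}).

Assume (i). For the same densities,
\[
\|\rho-\rho_0\|_1=2\beta,\qquad S_{cl}[\rho]=-(1-\beta)\log(1-\beta)-\beta\log\beta-\beta\log n.
\]
Along any sequence of graphs with $n\to\infty$ we have $\beta\to0$. Continuity at $\rho_0$ then forces $\beta\log n\to0$. Hence $r(t)=o((\log t)^{-1/(2\tau)})$ for every $\tau\in(0,1/4)$, which gives (ii).

Assume (ii), and let $\rho\in\mathcal L_{\tau,B}$ and $u\ge1$. The function $f=B^{-1}\sqrt\rho\,\mathbf 1_{\{\rho>e^{2u}\}}$ has $M_\tau(f)\le1$ and $\|f\|_1\le e^{-u}$. By Proposition~\ref{prop:upper},
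\[
\mathbb P(\log\rho>2u)\le576B^2r(e^u)^{2\tau/19}=O(u^{-2}).
\]
Also $\mathbb P(\log\rho<-2u)\le e^{-u}\int\sqrt\rho\le Be^{-u}$. Thus the BSE is finite. Truncating $\log\rho$ at the levels $\pm T$ changes it by $O(1/T)$, uniformly on $\mathcal L_{\tau,B}$. The truncated functional is Lipschitz in $L^1$, with constant $T+1$. The BSE is therefore a uniform limit of continuous functionals.
\end{proof}

\section{Conclusions}

For finitely many bounds on anisotropic norms with finite exponents, and at admissible densities, stability of a GRE implies H\"older stability on $\mathbb R^N$ precisely when $N\le3$. From four variables on, the error of an ordinary R\'enyi entropy can be polynomially equivalent to the Ruzsa--Szemer\'edi density. For the nine conditions of Section~\ref{sec:four} it lies between $\exp(-C\sqrt{\log(1/\varepsilon)})$ and $\exp(-c\log^*(1/\varepsilon))$. Improving either estimate beyond the constants amounts to improving Eq.~(\ref{rknown}). We do not decide statement (ii) of Theorem~\ref{th:bse}, which to our knowledge is open.

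\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

By monotone convergence we may assume that $f\ge0$ is bounded, has bounded support, and $\eta:=\|f\|_2>0$. Put $\rho=f^2/\eta^2$. By Lemma~\ref{lem:moment},
\begin{equation}
\mathbb ER_i^\tau\le1/\eta,\qquad1\le i\le9.\label{mom}
\end{equation}
Define $J_{xy}=\rho(xy|z)/(\rho(x|z)\rho(y|z))$, and similarly $J_{xw}$ and $J_{yw}$. Each of these satisfies $\mathbb EJ^{-1}\le1$, and almost surely
\begin{equation}
J_{xy}=R_1R_4,\qquad J_{xw}=R_2R_5,\qquad J_{yw}=R_2R_6.\label{JR}
\end{equation}
The Jensen and Cauchy--Schwarz inequalities give
\[
1\le(\mathbb EJ_{xy}^{-1})^{-\tau/2}\le\mathbb EJ_{xy}^{\tau/2}\le1/\eta.
\]
This is the first assertion. Now let $\|f\|_1\le\varepsilon\le1$ and put
\[
K=(24/\eta)^{1/\tau}\ge(24/\eta)^4\ge24^4.
\]
It remains to prove that
\begin{equation}
r(1/\varepsilon)\ge K^{-19}.\label{goal}
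\end{equation}
If $\varepsilon>K^{-12}$, this follows from Eq.~(\ref{rel}). We therefore assume $\varepsilon\le K^{-12}$.

\paragraph{Step 1: a set of typical points.}
Let $\mathcal G$ be the set of points at which $\rho$ and all its marginals are positive and
\[
R_1,\dots,R_9\le K,\qquad J_{xy},\,J_{xw}\ge\frac1{24},\qquad\rho\ge\Bigl(\frac{\eta}{24\varepsilon}\Bigr)^2.
\]
We have $\mathbb E\rho^{-1/2}\le\varepsilon/\eta$. By this, Eq.~(\ref{mom}) and $\mathbb EJ^{-1}\le1$, Markov's inequality shows that each of the twelve conditions fails with probability at most $1/24$. Hence $\mathbb P(\mathcal G)\ge1/2$. On $\mathcal G$, using Eq.~(\ref{JR}),
\begin{gather}
J_{xy},\,J_{xw},\,J_{yw}\le K^2,\qquad\rho\ge K^{-1/2}\varepsilon^{-2},\label{G1}\\
\frac1K\le\rho\,\rho(x|z)\le24K,\qquad\frac1K\le\rho\,\rho(w|z)\le24K.\label{G2}
\end{gather}

\paragraph{Step 2: choice of $z$.}
Let $Q_z$ be the conditional law of $(x,y,w)$ given $z$, and let $\mu_z$ be the product of its three marginals. Put
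\[
\Phi=J_{xy}\,\frac{\rho(w|x)\,\rho(y|w)}{\rho(w|z)\,\rho(y|x)}.
\]
As in the proof of the conditional inequality of Ref.~\cite{ZY}, we compare with a density assembled from marginals of $\rho$:
\[
\rho(z)\rho(x|z)\rho(y|z)\rho(w|z)\,\Phi\le\rho(x)\rho(w|x)\rho(y|w)\rho(z|xy).
\]
Here equality holds unless a denominator vanishes. Integrating the right-hand side successively in $z,y,w,x$ gives at most one. So the mean over $z$ of $\int\Phi\,d\mu_z$ is at most one, and this integral exceeds $4$ with probability at most $1/4$. Consequently we can fix a value of $z$ for which $Q=Q_z$, $\mu=\mu_z$ and the section $\mathcal G_z$ satisfy
\begin{equation}
\int\Phi\,d\mu\le4,\qquad Q(\mathcal G_z)\ge\frac14.\label{zfix}
\end{equation}

\paragraph{Step 3: choice of a level of the density.}
For $i\in\mathbb Z$, let $\mathcal H_i$ be the part of $\mathcal G_z$ on which $K^i\le\rho<K^{i+1}$. Put
\[
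X_i=\{x:\ K^{-i-2}<\rho(x|z)\le K^{2-i}\},
\]
and define $W_i$ in the same way from $\rho(w|z)$. By Eq.~(\ref{G2}), on $\mathcal H_i$ we have $x\in X_i$ and $w\in W_i$. The function $J_{xw}$ is the density of the $(x,w)$-marginal of $Q$ with respect to that of $\mu$. So Eq.~(\ref{G1}) gives
\[
Q(\mathcal H_i)\le K^2\mu(x\in X_i)\,\mu(w\in W_i).
\]
Each point belongs to at most four of the $X_i$, and likewise for the $W_i$. By the Cauchy--Schwarz inequality, $\sum_iQ(\mathcal H_i)^{1/2}\le4K$. Hence
\[
\frac14\le\sum_iQ(\mathcal H_i)\le4K\max_iQ(\mathcal H_i)^{1/2}.
\]
Fix an index $i$ attaining the maximum, and write $\mathcal H=\mathcal H_i$ and $\Lambda=K^i$. Using Eq.~(\ref{G1}) and $\varepsilon\le K^{-12}$, we obtain
\begin{equation}
Q(\mathcal H)\ge\frac1{256K^2}\ge K^{-3},\qquad\Lambda\ge K^{-3/2}\varepsilon^{-2}\ge\frac{12K^{10}}{\varepsilon}.\label{level}
\end{equation}
Moreover,
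\begin{equation}
\frac{dQ}{d\mu}=J_{xy}\frac{\rho(w|xyz)}{\rho(w|z)}=J_{xy}R_9R_2\,\rho\le K^5\Lambda\qquad\text{on }\mathcal H.\label{dens}
\end{equation}

\paragraph{Step 4: a graph with few triangles.}
Define a tripartite graph on the values of $x$, $y$ and $w$ by declaring the following pairs to be edges:
\begin{align*}
(x,y)&\quad\text{if }J_{xy}\ge1/24\text{ and }0<\rho(y|x)\le K/\Lambda,\\
(x,w)&\quad\text{if }\rho(w|x)\ge\rho(w|z)/(24K^2)>0,\\
(y,w)&\quad\text{if }\rho(y|w)\ge1/K.
\end{align*}
Since $z$ is fixed, each condition involves only the pair in question. Let $\Delta$ be the set of triangles. The bounds $R_3,R_7,R_8\le K$ and Eq.~(\ref{G2}) show that $\mathcal H\subset\Delta$. On \emph{every} triangle, whether or not it belongs to $\mathcal H$, the edge conditions give $\Phi\ge\Lambda/(576K^4)$. By Eq.~(\ref{zfix}),
\[
\mu(\Delta)\le2304K^4/\Lambda\le K^5/\Lambda.
\]
Let $d_{xy}$ be the measure, under the $w$-marginal of $\mu$, of the set of $w$ with $(x,y,w)\in\Delta$. Define $d_{xw}$ and $d_{yw}$ similarly, and put $d=d_{xy}+d_{xw}+d_{yw}$. Each of the three terms has $\mu$-integral $\mu(\Delta)$. By Eq.~(\ref{G1}), each two-variable marginal of the restriction of $Q$ to $\mathcal H$ is at most $K^2$ times the corresponding marginal of $\mu$. Therefore
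\begin{equation}
\int_{\mathcal H}d\;dQ\le3K^2\mu(\Delta)\le3K^7/\Lambda.\label{codeg}
\end{equation}

\paragraph{Step 5: sampling.}
We pass to a finite graph by the usual sampling and deletion argument (compare \cite{FZ}). Put $n=\lfloor\Lambda/(6K^{10})\rfloor$. By Eq.~(\ref{level}),
\[
n\ge\Lambda/(12K^{10})\ge1/\varepsilon.
\]
Draw $n$ independent points from each of the three marginals of $\mu$. Regard them as $3n$ distinct vertices, joined according to Step 4. Call a triangle of this graph \textit{isolated} if it shares no edge with another triangle. Given that three specified vertices form a triangle $(x,y,w)$, the union bound shows that it is isolated with probability at least $1-nd(x,y,w)$. By Eqs.~(\ref{level}--\ref{codeg}), the expected number of isolated triangles is at least
\begin{align*}
n^3\int_\Delta(1-nd)_+\,d\mu&\ge\frac{n^3}{K^5\Lambda}\int_{\mathcal H}(1-nd)\,dQ
\ge\frac{n^3}{K^5\Lambda}\Bigl(K^{-3}-\frac{3nK^7}{\Lambda}\Bigr)\\
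&\ge\frac{n^3}{2K^8\Lambda}\ge\frac{n^2}{24K^{18}}\ge K^{-19}n^2.
\end{align*}
Choose a sample with at least this many, and keep only the edges of its isolated triangles. The result is an $(n,\alpha)$-graph with $n\ge1/\varepsilon$ and $\alpha\ge K^{-19}$. This proves Eq.~(\ref{goal}).\ \rule{0.5em}{0.5em}

\subsection{Proof of Lemma~\ref{lem:sets}}\label{app:sets}

We recall the decomposition of Refs.~\cite{ZY,HRSV}. Let $N=3$, and for $\{i,j,k\}=\{1,2,3\}$ put
\begin{align*}
u_{ij}&=h(ik)+h(jk)-h(k)-h(123),\\
v&=\sum_ih(i)-\sum_{i<j}h(ij)+h(123).
\end{align*}
For $h\in\mathcal C$ we have $u_{ij}\ge0$ and $u_{ij}+v=h(i)+h(j)-h(ij)\ge0$. Consider the following five systems of fair bits, with entropies measured in units of $\log2$.
\begin{itemize}
\item A bit shared by the variables $i$ and $j$, the third variable being constant, has $u_{ij}=1$, and its other three numbers vanish.
\item A bit shared by all three variables has $v=1$ and all $u_{ij}=0$.
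\item Two independent bits and their sum modulo two have $v=-1$ and all $u_{ij}=1$.
\end{itemize}
The first four systems show that the four linear forms are independent. Their common kernel thus has dimension three, and consists of the additive functions $A\mapsto\sum_{i\in A}a_i$.

If $v\ge0$, take the pair systems with weights $u_{ij}$ and the common bit with weight $v$. If $v<0$, take the pair systems with weights $u_{ij}+v$ and the last system with weight $-v$. In either case $h$ is a non-negative combination of the five entropy functions, plus an additive function with real coefficients $a_i$. For $N=2$ one shared bit suffices, and for $N=1$ only the additive term is needed.

For a system of weight $\beta$ take $\lfloor t\beta/\log2\rfloor$ copies, all copies of all systems being independent. Represent the values of the resulting $i$-th variable by disjoint intervals of length $e^{ta_i}$. This gives a step PDF $g$ with $h_g=th+O(1)$. Let $V_t=\{g>0\}$. The variables are linear functions of independent fair bits, so every marginal of $g$ is uniform on its support. Hence every non-empty section, in the direction $\sigma(k)$, of the projection of $V_t$ on the variables $A_k$ has length $\exp(h_g(A_k)-h_g(A_{k-1}))$. Successive integration gives $\log\|\mathbf 1_{V_t}\|_{\mathbf p,\sigma}=L_{\mathbf p,\sigma}(h_g)$, which proves the lemma.\ \rule{0.5em}{0.5em}

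\end{document}
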